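\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Keff}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\title{The Regret--Communication Trade-off in\\ Collaborative Heterogeneous Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the collaborative model of Chawla, Vial, Shakkottai and Srikant, each of $N$ agents faces one of $M$ unknown $K$-armed bandits and knows only $r-1$ others who face the same one. We determine how regret depends on communication in this model. If every agent may receive $b$ bits, and $r\le M\le K\le T$, the minimax group regret over $T$ steps is
\[
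N\sqrt{T\Big(\frac{MK}{N}+\frac Mr+\frac Kr\,2^{-rb/M}\Big)},
\]
up to polylogarithmic factors in the regret and an additive polylogarithmic number of bits. The constant in the exponent is exact. The upper bound is attained by a decentralized algorithm, with no assumption on arm gaps or group sizes. The lower bound holds even if a server observes every reward. When the groups have nearly equal sizes and only the average number of bits is limited, the exponent doubles, again with matching bounds.
\end{abstract}

\section{Introduction}

A learner facing a multi-armed bandit (MAB) with $K$ arms has worst-case regret of order $\sqrt{KT}$ after $T$ steps. Several learners can do better by dividing the exploration, provided that they communicate. If they all face the same bandit, very little communication is enough \cite{sgs,gosine,wang}.

Chawla, Vial, Shakkottai and Srikant \cite{cvss} introduced a heterogeneous version of this problem. Each of $N$ agents faces one of $M$ bandits, which we call its \emph{type}. An agent knows $r-1$ others of its type. The case $r=1$ is called \emph{context unaware}, and $r>1$ is called \emph{partially context aware}. Their algorithms let each agent learn as though it had only $MK/N+M/r$ arms. Their messages are short, but the number of messages grows polynomially in $T$, and their lower bounds do not involve communication.

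This leaves open how much regret a given amount of communication can remove. We answer that question. With $b$ bits per agent, the effective number of arms is
\begin{equation}\label{eq:law}
\Keff(b)=\frac{MK}{N}+\frac Mr+\frac Kr\,2^{-rb/M}.
\end{equation}

\noindent{\bf Problem Motivation:} Suppose that a review platform has found the best item for each of $M$ tastes, but does not know the taste of a particular user. The user will read only a little. Naming a few of the $M$ items helps the users with those tastes and leaves the others to search the whole catalogue. Our results show that it is better to say a little about every item, and they quantify what this achieves. They also show that the users can reach the same performance with no platform, while the best items are still being learned.

\subsection{Key Contributions}

{\bf Algorithm and upper bound:} We give a decentralized algorithm in which each agent receives at most $b+\mathrm{polylog}(NKT)$ bits and the group regret is $\widetilde O(N\sqrt{T(1+\Keff(b))})$ (Theorem \ref{thm:upper}). It allows types of any sizes and needs no assumption on gaps or on the initial allocation of arms.

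\medskip\noindent
{\bf Paying for each type once:} The budget appears in an exponent, so wasting even a constant fraction of it can cost a polynomial factor in regret. An agent cannot afford a fresh list of $M$ recommendations whenever the estimates improve, or two recommendations from every type. Our main analytical step shows that an agent hears only about $M$ recommendations over the whole horizon, although nobody knows the types.

\medskip\noindent
{\bf Lower bound:} All three terms of \eqref{eq:law} are necessary, with the same constant in the exponent (Theorem \ref{thm:lower}). In particular, when $M/r$ is large, matching the regret of unrestricted communication takes about $\frac Mr\log_2\min\{\frac{N}{rM},\frac KM\}$ bits per agent.

\medskip\noindent
{\bf Total communication:} Suppose that only the expected total number of bits is limited, to $Nb$, and that the types have nearly equal sizes. Then the effective number of arms is $\Keff(2b)$ (Theorems \ref{thm:upperavg} and \ref{thm:loweravg}).

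\subsection{Related Work}

The closest work is \cite{cvss}, which builds on gossip algorithms for a single bandit \cite{sgs,gosine}. Its guarantees are instance dependent. Ours are minimax and do not replace them. For a single bandit, \cite{wang} obtains near-optimal regret with polylogarithmic communication per agent, and \cite{tao} studies the number of communication rounds needed for best arm identification.

Hidden types have also been studied with a central learner who sees all the data \cite{pal,lee,luzhang}. For $r=1$, the first two terms of \eqref{eq:law} correspond to the rate studied there, and we do not claim that endpoint as new. We know of no earlier result that determines the dependence on $b$.

Several of our tools are borrowed. Combining random probes with recommendations appears in \cite{appt}, and ceasing to listen to agents whose recommendations failed appears in \cite{vial}. Refining a partition of the users while exploring at several accuracies is used in \cite{lee}. We encode recommendations by approximate membership filters \cite{bloom}, using the construction of \cite{dp,porat}. Random thresholds that make independent tests agree come from replicable learning \cite{ilps}. Sweeping a probability geometrically is standard in contention resolution \cite{bgi}. Our lower bounds combine the counting argument for filters \cite{carter} with the usual bandit change of measure \cite{acfs}.

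\section{Problem Setup}

Agent $i\in[N]$ has an unknown type $c(i)\in[M]$. Let $\mathcal I_m$ be the set of agents of type $m$, and let $N_m=|\mathcal I_m|$. The sizes $N_m$ are arbitrary. Pulls of arm $k\in[K]$ by agent $i$ yield i.i.d.\ $1$-subgaussian rewards with unknown mean $\mu_{c(i),k}\in[0,1]$, independently across agents and arms. Write $\mu_m^*=\max_k\mu_{m,k}$.

The agents are partitioned into $n=N/r$ known \emph{teams} of size $r$, and the members of a team have the same type. We assume $4\le M\le\min\{K,n\}$. The agents know $N,K,M,r,T$ and share public coins.

All communication is by information pulls. Each agent owns a board of bits, initially zero. In every time step an agent first pulls an arm. It may then read bits from other boards, as they stood after the previous step, choosing boards and addresses adaptively. Finally it may write on its own board. Because the reader starts every exchange, silence and timing carry no free information. The pulls of \cite{cvss} read an arm ID from a random board, whereas our algorithm chooses whom to read.

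A policy has \emph{budget} $b$ if no agent ever reads more than $b$ bits in total. If agent $i$ plays $I_t^{(i)}$ at time $t$, its regret and the group regret are
\[
R_T^{(i)}=\sum_{t=1}^T\big(\mu^*_{c(i)}-\mu_{c(i),I_t^{(i)}}\big),
\qquad \mathrm{Reg}(T)=\sum_{i=1}^N R_T^{(i)}.
\]
Let $R^*(b)$ be the minimax value of $\E[\mathrm{Reg}(T)]$ over policies with budget $b$.

Throughout, $\Lambda=\lceil C_0\log(NKT)\rceil$ for a sufficiently large absolute constant $C_0$. In particular $\lceil\log_2K\rceil\le\Lambda/30$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide factors $\Lambda^{O(1)}$. We also put $\gamma=1/\log_2K\le1/2$.

\section{Algorithm for a Budget on Each Agent}

One algorithm covers both the context unaware and the partially context aware scenarios.

\subsection{Key Algorithmic Principles}

{\bf Filters -} A set of $\sigma$ recommended arms is described by about $\beta\sigma$ bits. The description specifies a longer list, which contains these arms and a $2^{-\beta}$ fraction of the others. Receivers test the whole list. The \emph{rate} $\beta$ thus trades bits for regret.

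\medskip\noindent
{\bf Cells -} The teams are partitioned into cells, and recommendations stay within a cell. The teams that benefit from a list leave together and form a new cell. A team that does not benefit is thereby separated, permanently, from the types that produced the list.

\medskip\noindent
{\bf Slow exploration -} The probability of trying a new arm starts very small and grows slowly. A type therefore usually makes one discovery, and leaves its cell, before it can make a second.

\subsection{Algorithm Description}

{\bf Initialization:} The input is an integer $0\le\beta\le\lceil\log_2K\rceil$. Set
\[
u=1+\frac{MK}N+\frac Mr+\frac Kr2^{-\beta},\qquad
\eps_s=(2/3)^s,\qquad \delta=\Lambda^{-5},\qquad J=\Lambda^6 .
\]
Each team holds an \emph{incumbent} arm, which its members play whenever they are not testing. Each cell has a \emph{level} $v$, intended as a lower bound on the means of its incumbents. Initially there is one cell, its level is $0$, and every incumbent is arm $1$. The members of a team are numbered $1,\dots,r$.

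\medskip\noindent
{\bf Schedule:} Epoch $\ell=1,2,\dots$ consists of stages $s=1,\dots,\ell$, and each stage consists of $J$ rounds. A round has four steps, each allotted $A_\ell=\lceil u\Lambda^{21}/\eps_\ell^2\rceil$ time slots. All cells become \emph{active} at the start of a stage. In stage $s$ of epoch $\ell$ we write
\[
\eps=\eps_s,\qquad \eta=\frac{\eps}{20\Lambda^9},\qquad
Q=\min\Big\{1,\frac{M\eps_s}{n\eps_\ell}\Big\},\qquad q_j=Q(1+\delta)^{j-J}.
\]

\noindent
{\bf Testing an arm:} An agent at level $v$ pulls the arm repeatedly. Let $\widehat\mu_z$ be the mean of the first $z$ rewards of this test. If $\widehat\mu_z+\sqrt{2\Lambda/z}<v$, the test stops with outcome $-\infty$. Otherwise it stops at $z=\lceil2\Lambda/\eta^2\rceil$ with outcome $\widehat\mu_z$.

\medskip\noindent
{\bf Filter for a set $S$ of $\sigma$ arms} \cite{dp,porat}{\bf :} Fresh public coins give independent uniform vectors $h(k)\in\mathbb F_2^{\sigma+\Lambda}$ and $f(k)\in\mathbb F_2^\beta$ for all arms $k$. The filter consists of $\sigma$ and a matrix $Z$, found by Gaussian elimination, with $Zh(k)=f(k)$ for all $k\in S$. It \emph{accepts} every arm that satisfies this equation. The matrix has $\beta(\sigma+\Lambda)$ bits. It exists whenever the vectors $h(k)$, $k\in S$, are linearly independent, which fails with probability at most $2^{-\Lambda}$. Arms outside $S$ are accepted independently with probability $2^{-\beta}$.

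\bigskip\hrule\smallskip
\noindent{\bf Algorithm 1} (round $j$ of a stage, in an active cell of level $v$)
\smallskip\hrule
\begin{enumerate}
\item \emph{Scout.} Each team selects each arm independently with probability $q_j$. Member $p$ tests the selected arms $k\equiv p\pmod r$. Every test with outcome at least $v+\eps-\eta$ produces a \emph{report} of that arm.
\item \emph{Announce.} Fresh public coins assign each arm independently to a uniform part in $[r]$. Let $S_p$ be the set of arms in part $p$ reported in this cell in this round. Member $p$ of every team in the cell reads the same filter for $S_p$. Its \emph{list} consists of the accepted arms in part $p$, and is empty if $S_p$ is empty. If $\beta=0$, nothing is read and the list is always the whole part.
\item \emph{Verify.} Each agent tests every arm on its list.
\item \emph{Promote.} Fresh public coins draw $\omega$ uniformly from $[0.6,0.7]$. A team is \emph{promoted} if one of its outcomes in Step 3 is at least $v+\omega\eps$, and it adopts such an arm as its incumbent. The promoted teams form a new cell of level $v+\eps/2$, which is inactive until the next stage.
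\end{enumerate}
\hrule\bigskip

\noindent
{\bf Routing:} A cell is labelled by the list of rounds in which its teams were promoted, so every agent knows its own label. Step 2 is carried out as follows when $\beta\ge1$.

Each agent writes $2\Lambda$ records of the form (cell label, part, arm), one per report, padding with blanks. The records form an array of $N$ consecutive blocks of length $2\Lambda$. Each agent hosts one block, according to a fresh public uniform cyclic shift. The agents sort the array, blank out every record that equals its predecessor, and sort again. They use Batcher's network \cite{batcher}, which sorts $z$ items with $O(\log^2z)$ layers of disjoint comparisons. The two hosts perform a comparison by reading each other's record.

Each nonempty $S_p$ is now a contiguous run. The host of its first record locates its end by binary search, reads its arm IDs, and posts the filter. Readers locate that host by binary search. In Step 4, a team finds its smallest successful arm along a binary tree, and its members read the result from the root. All of this fits in the allotted time. Apart from reading arm IDs to build filters, and reading the filters themselves, it costs $\Lambda^{O(1)}$ bits per agent per round.

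\medskip\noindent
{\bf Cut-off:} An agent stops reading and plays its incumbent for good if it runs out of time in a step, has more than $2\Lambda$ reports, meets an unsolvable linear system, or is about to exceed the number of bits in Proposition \ref{prop:bits}(ii). That bit limit therefore holds on every run.

\subsection{Regret Guarantee}

\begin{theorem}\label{thm:upper}
There is an absolute constant $c$ with the following property. For any $b\ge0$, Algorithm 1 with
$\beta=\min\{\lceil\log_2K\rceil,\max\{0,\lfloor rb/M\rfloor-1\}\}$
has budget $b+\Lambda^c$. On every instance and for every type $m$,
\[
\sum_{i\in\mathcal I_m}\E[R_T^{(i)}]\le\Lambda^c\Big(N_m+\frac NM\Big)\sqrt{T(1+\Keff(b))}.
\]
In particular, $\E[\mathrm{Reg}(T)]\le2\Lambda^cN\sqrt{T(1+\Keff(b))}$.
\end{theorem}

\noindent{\bf Remarks:}

{\bf 1. The minimax rate -} If $r\le M$ then $\Keff(b)\ge1$, so the bound matches Theorem \ref{thm:lower} apart from the extra $\Lambda^c$ bits. If $M/r\ge\Lambda^c$, these bits change $\Keff$ by at most a factor of two. This gives the following.

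\begin{corollary}\label{cor:rate}
Suppose that $M/r\ge\Lambda^c$ and $T\ge K$. Then $R^*(b)=\widetilde\Theta(N\sqrt{T\Keff(b)})$ for all $b\ge\Lambda^c$. For any sufficiently large constant $a$, the least budget with $R^*(b)\le\Lambda^aR^*(\infty)$ is
\[
\frac Mr\Big(\log_2\min\Big\{\frac N{rM},\frac KM\Big\}\pm O(\log\Lambda)\Big).
\]
\end{corollary}

The second statement follows by solving for the budget at which the third term of \eqref{eq:law} falls to the level of the first two. When $K\ge N/r$, its leading term does not depend on $K$.

\medskip
{\bf 2. Benefit of knowing peers -} In \cite{cvss}, knowing $r-1$ peers divides one term of the regret by $r$. The benefit is much larger when bits are scarce. While the third term of \eqref{eq:law} dominates, collaboration shrinks the effective number of arms by a factor of about $r2^{rb/M}$. Knowing a single peer therefore squares the gain.

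\medskip
{\bf 3. Scope -} The algorithm runs in polynomial time, but the exponent $c$ is large and has not been optimized. If $M/r$ is only polylogarithmic, the theorem shows that polylogarithmically many bits suffice for near-optimal regret. It does not resolve the trade-off below that scale.

\subsection{Proof Sketch (Theorem \ref{thm:upper})}

The full proof is in Appendix \ref{app:upper}. When a team reports an arm, every team of its type in its cell is promoted. So if a team $x$ is not promoted in some round, each type that reported in that round disappears from the cell of $x$. This can happen to at most $M$ types over the whole horizon.

Two kinds of reports remain to be counted. These are duplicates from one type within a round, and reports in the rounds in which $x$ is promoted. Slow exploration controls both. If the expected number of reports from a type in the current round were not small, it would have been comparable in each of the previous $1/\delta$ rounds, and the type would already have left. Hence $x$ hears about $M$ reports in all. Each costs $\beta$ bits, and the cost is spread over $r$ members.

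For the regret, the stages of an epoch perform a search for the value $\mu_m^*$. A small type may miss an improvement, but the expected number of teams affected is inversely proportional to the exploration probability. Noise might also scatter a type over many cells, each of which would have to explore alone. The random threshold makes this unlikely.

\section{A Budget on Total Communication}

Call an instance \emph{even} if $N_m\le(1+\gamma)N/M$ for all $m$. A policy has \emph{average budget} $b$ if, on every even instance, the expected total number of bits read is at most $Nb$.

\begin{theorem}\label{thm:upperavg}
Algorithm 1 with $\beta=\min\{\lceil\log_2K\rceil,\max\{0,\lfloor2rb/M\rfloor-4\}\}$ has average budget $b+\Lambda^{O(1)}$ and expected group regret $\widetilde O(N\sqrt{T(1+\Keff(2b))})$.
\end{theorem}

The factor of two arises because, when two types separate, only the one left behind is charged for the other. A typical team therefore hears about $M/2$ reports. Appendix \ref{app:avg} contains the proof.

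\section{Lower Bounds}

The following bounds use Gaussian rewards of unit variance. They remain true if we add a server that observes every pull and reward for free and writes on a board of its own.

\begin{theorem}\label{thm:lower}
For every $b\in[0,\infty]$,
\[
R^*(b)\ge\frac{N\min\{T,\sqrt{T\Keff(b)}\}}{80\log_2^2K}.
\]
\end{theorem}

\begin{theorem}\label{thm:loweravg}
Suppose that $M$ divides $n$. Every policy with average budget $b$ has expected group regret $\widetilde\Omega(N\min\{T,\sqrt{T\Keff(2b)}\})$ on some even instance.
\end{theorem}

In the hard instances each type has one good arm. Until a team has sampled its own good arm many times, nobody can tell its type. The arms that it samples heavily must therefore cover the good arms of almost all $M$ types, and $rb$ bits cannot describe a short list that does so. Appendix \ref{app:lower} gives the proofs.

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

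We analyze an arbitrary rate $\beta$. We may assume $T\ge u$, since otherwise every agent has regret at most $T\le\sqrt{Tu}$. Let $L$ be the number of epochs that begin by time $T$. Either $L=1$ or $A_{L-1}\le T$, so
\begin{equation}\label{eq:last}
1/\eps_L\le\tfrac32\sqrt{T/u}.
\end{equation}
In particular $L\le\Lambda$. There are thus at most $\Lambda^2$ stages and $\Lambda^8$ rounds.

Call a test of an arm with mean $\mu$ \emph{accurate} if $|\widehat\mu_z-\mu|\le\sqrt{2\Lambda/z}$ throughout the test. Each of these inequalities fails with probability at most $2e^{-\Lambda}$.

We first study an \emph{ideal process}, which runs for $L$ full epochs and differs from the algorithm in three ways. Each test is drawn from its law conditioned on being accurate. There are no limits on time, records or bits. If a linear system is unsolvable, the corresponding list is $S_p$. Tests in this process are still independent, and the law of a test depends only on the agent, the arm, $v$ and $\eta$.

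Below, ``with high probability'' means with failure probability at most $N\Lambda^{O(1)}2^{-\Lambda}$. At any time there are at most $N$ pairs of a cell and a type present in it. This convention therefore absorbs union bounds over these pairs, over agents and over rounds.

\subsection{Intermediate Results}

\begin{lemma}\label{lem:conc}
Let $V_1,V_2,\dots\in[0,1]$ be adapted, with conditional means $p_1,p_2,\dots$, and let $t\in(0,1]$. With probability at least $1-e^{-\Lambda}$, for all $k$,
\[
\sum_{i\le k}V_i\le(1+t)\sum_{i\le k}p_i+\Lambda/t .
\]
\end{lemma}
\begin{proof}
The conditional mean of $e^{tV_i}$ is at most $\exp((e^t-1)p_i)\le\exp((t+t^2)p_i)$. Apply the maximal inequality for nonnegative supermartingales.
\end{proof}

We use $t=1$ unless stated otherwise. All propositions in this subsection concern the ideal process.

\begin{prop}\label{prop:tests}
Consider an active cell of level $v$.
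\begin{enumerate}
\item[(i)] The incumbent of each team has mean at least $v$.
\item[(ii)] A test of an arm with mean $\mu$ makes $z$ pulls, where $z(v-\mu)\le5\Lambda/\eta$.
\item[(iii)] If a team of type $m$ makes a report, all teams of type $m$ in the cell are promoted in that round.
\item[(iv)] If $\mu_m^*\ge v+\eps$, a team of type $m$ that selects a best arm reports it.
\end{enumerate}
Statement (i) also holds in inactive cells.
\end{prop}
\begin{proof}
By accuracy, a finite outcome is within $\eta$ of the mean, and the outcome is finite whenever the mean is at least $v$. This proves (iv).

A new incumbent has mean at least $v+0.6\eps-\eta\ge v+\eps/2$, so (i) follows by induction.

A reported arm has mean at least $v+\eps-2\eta$ for the reporter's type. Every team of that type in the cell tests it in Step 3, with outcome at least $v+\eps-3\eta\ge v+0.7\eps$. This proves (iii).

For (ii), if $z\ge2$ the test did not stop after $z-1$ pulls, so $v-\mu\le2\sqrt{2\Lambda/(z-1)}$. Since $z-1\le2\Lambda/\eta^2$, we get $(z-1)(v-\mu)\le4\Lambda/\eta$. The last pull adds at most $1$, because $v\le1$ by (i).
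\end{proof}

\begin{prop}\label{prop:split}
Let $\kappa_m$ be the final number of cells containing a team of type $m$. Then $\E[\kappa_m]\le1+2/\Lambda$, and hence $\Pp(\kappa_m>1)\le2/\Lambda$.
\end{prop}
\begin{proof}
In Step 3 all teams of a cell test the same set of arms. Let $\nu$ be the largest type-$m$ mean in this set, with $\nu=-\infty$ if it is empty. If $\nu>v+\omega\eps+\eta$, all teams of type $m$ in the cell are promoted. If $\nu<v+\omega\eps-\eta$, none is. Since $\omega$ is independent of the set, these teams are divided with conditional probability at most $2\eta/(0.1\eps)=\Lambda^{-9}$. Thus $\E[\kappa_m]\le(1+\Lambda^{-9})^{\Lambda^8}\le1+2/\Lambda$.
\end{proof}

For a team $x$, let $Y_x$ be the total number of reports made in its cell over all rounds. Let $D_x$ be the number of types that report in its cell in some round in which $x$ is not promoted. Clearly $D_x\le M$.

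\begin{prop}\label{prop:reports}
With high probability, the following hold.
\begin{enumerate}
\item[(i)] In every round and cell, each type makes at most $2\Lambda$ reports, and there are at most $6M/\Lambda^4+\Lambda$ reports in total.
\item[(ii)] Every team $x$ satisfies $Y_x\le D_x+12M/\Lambda+3\Lambda^3$.
\end{enumerate}
\end{prop}
\begin{proof}
Condition on the start of a stage, fix a cell, and follow the teams that remain in it. Let $X_{m,j}$ be the number of reports of type $m$ in round $j$. Given the past, these variables are independent across $m$. Each is a sum of independent Bernoulli variables, with mean
\[
\lambda_{m,j}=q_j\sum_{x}\sum_{k}\rho_{x,k}.
\]
Here $x$ ranges over the remaining teams of type $m$, and $\rho_{x,k}$ is the probability that a scouting test of $k$ by $x$ produces a report. The numbers $\rho_{x,k}$ do not depend on $j$, and teams only leave. Therefore $\lambda_{m,j}/q_j$ is nonincreasing in $j$.

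\emph{The means are small.} The conditional probability that $X_{m,j}=0$ is at most $e^{-\lambda_{m,j}}$. Hence
\[
\mathbf 1\{X_{m,1}=\dots=X_{m,j}=0\}\exp\Big(\sum_{j'\le j}\lambda_{m,j'}\Big)
\]
is a supermartingale, and with high probability it stays below $e^\Lambda$. By Proposition \ref{prop:tests}(iii), $\lambda_{m,j}>0$ implies that type $m$ made no earlier report in this cell and stage. Thus $\lambda_{m,j}>0$ implies $\sum_{j'<j}\lambda_{m,j'}\le\Lambda$.

If $j>1/\delta$, each of the preceding $1/\delta$ means is at least $(1+\delta)^{-1/\delta}\lambda_{m,j}\ge\lambda_{m,j}/e$. This gives $\lambda_{m,j}\le e\delta\Lambda$. If $j\le1/\delta$, then $q_j\le2^{1-\Lambda}$, so $\lambda_{m,j}\le NK2^{1-\Lambda}\le\delta$. Consequently
\begin{equation}\label{eq:hazard}
\lambda_{m,j}\le3/\Lambda^4,\qquad \sum_j\lambda_{m,j}\le2\Lambda,\qquad
\sum_{m,j}\lambda_{m,j}^2\le6M/\Lambda^3 .
\end{equation}
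Statement (i) now follows from Lemma \ref{lem:conc}.

\emph{Duplicates are rare.} If $X$ is a sum of independent Bernoulli variables and has mean $\lambda$, then
\[
\E\big[2^{(X-1)_+}\big]=\frac{\E[2^X]+\Pp(X=0)}2\le\cosh\lambda\le e^{\lambda^2/2}.
\]
Let $W=\sum_{m,j}(X_{m,j}-1)_+$. Successive conditioning shows that $2^W\exp(-\frac12\sum_{m,j}\lambda_{m,j}^2)$ has expectation at most one. By Markov's inequality and \eqref{eq:hazard}, with high probability
\begin{equation}\label{eq:waste}
W\le6M/\Lambda^3+2\Lambda .
\end{equation}

\emph{Each type is counted once.} Fix a team $x$. Suppose that type $m$ reports in its cell in a round in which $x$ is not promoted. All teams of type $m$ leave that cell. Cells never merge, so $x$ never shares a cell with type $m$ again, in this stage or any later one.

The reports in such rounds therefore number at most $D_x$ plus the duplicates. The duplicates are bounded by \eqref{eq:waste} in each stage. Also, $x$ is promoted in at most one round per stage, and (i) bounds the reports of that round. Summing over at most $\Lambda^2$ stages gives
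\[
Y_x\le D_x+\Lambda^2\big(6M/\Lambda^3+2\Lambda+6M/\Lambda^4+\Lambda\big),
\]
which proves (ii).
\end{proof}

\begin{prop}\label{prop:bits}
There is an absolute constant $c_1$ such that, with high probability, all linear systems are solvable and every agent satisfies the following.
\begin{enumerate}
\item[(i)] It performs at most $5\Lambda u\eps_s/\eps_\ell$ tests in each step of stage $s$ of epoch $\ell$.
\item[(ii)] It reads at most $(\beta+1)M/r+\Lambda^{c_1}$ bits if $\beta\ge1$, and at most $\Lambda^{c_1}$ bits if $\beta=0$.
\item[(iii)] It reads at most $M/(r\Lambda^2)+\Lambda^{c_1}$ bits in order to build filters.
\end{enumerate}
\end{prop}
\begin{proof}
There are at most $N$ filters per round, so all systems are solvable with high probability. By Proposition \ref{prop:reports}(i) and Lemma \ref{lem:conc}, applied to the random parts, every set $S_p$ has size at most
\[
\bar\sigma=12M/(r\Lambda^4)+3\Lambda .
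\]

(i) The expected number of scouting tests is at most $Q\lceil K/r\rceil\le u\eps_s/\eps_\ell$. The expected number of arms on a list that lie outside $S_p$ is at most $(K/r)2^{-\beta}$. By Lemma \ref{lem:conc}, Step 1 uses at most $2u\eps_s/\eps_\ell+\Lambda$ tests and Step 3 uses at most $\bar\sigma+2u+\Lambda$. Both are within the stated bound.

(iii) The runs that start in one block contain at most $\bar\sigma+2\Lambda$ records. Because of the random shift, the conditional expectation of this number for a given agent is at most $2\Lambda$. Truncate the number at $\bar\sigma+2\Lambda$, rescale it to $[0,1]$, and apply Lemma \ref{lem:conc} across rounds. The agent reads at most $4\Lambda^9+\Lambda(\bar\sigma+2\Lambda)$ arm IDs, each of at most $\Lambda/30$ bits.

(ii) If $\beta=0$, only Step 4 uses communication. Let $\beta\ge1$, and consider an agent in team $x$. In each round, each distinct reported arm falls in this agent's part with probability $1/r$. By Proposition \ref{prop:reports}(ii) and Lemma \ref{lem:conc} with $t=1/\Lambda$, the sets whose filters it reads have total size at most
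\[
(1+1/\Lambda)\frac{M+12M/\Lambda+3\Lambda^3}{r}+\Lambda^2
\le\Big(1+\frac{14}\Lambda\Big)\frac Mr+O(\Lambda^3).
\]
Since $\beta\le\Lambda/30$, the filters cost at most $(\beta+\frac12)M/r+\Lambda^{O(1)}$ bits. Add (iii) and the routing cost.
\end{proof}

For a team $x$ of type $m$, let $g_x(\ell)$ be $\mu_m^*$ minus its level at the end of epoch $\ell$. We call this its gap. Note that $g_x(0)\le1=\eps_0$.

\begin{prop}\label{prop:gap}
For every type $m$ and $0\le\ell\le L$,
\[
\sum_{x\text{ of type }m}\E[g_x(\ell)]\le\eps_\ell\Big(\frac{N_m}r+\frac{3\ell n}M\Big).
\]
\end{prop}
\begin{proof}
Call a team \emph{stranded} in stage $s$ of epoch $\ell$ if it begins the stage with gap at least $\eps_s$ and is not promoted. A team that begins the stage with gap at most $\eps_{s-1}=\frac32\eps_s$ and is not stranded ends it with gap at most $\eps_s$. Gaps never increase. Considering the first stage in which $x$ is stranded, we get
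\begin{equation}\label{eq:gap}
g_x(\ell)\le\eps_\ell+\sum_{s=1}^\ell\eps_{s-1}\mathbf 1\{x\text{ is stranded in stage }s\}.
\end{equation}

Consider a cell that begins stage $s$ with level $v\le\mu_m^*-\eps_s$. Suppose that $z\ge1$ teams of type $m$ remain in it before the last round. Each selects a fixed best arm independently with probability $q_J=Q$. By Proposition \ref{prop:tests}(iii) and (iv), all are promoted if any of them does so.

The expected number stranded is therefore at most $z(1-Q)^z$. This is zero if $Q=1$, and is at most $1/Q=n\eps_\ell/(M\eps_s)$ otherwise. By Proposition \ref{prop:split}, type $m$ occupies at most two cells in expectation. So the expected number of its teams stranded in stage $s$ is at most $2n\eps_\ell/(M\eps_s)$. Substitute this into \eqref{eq:gap}.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:upper}}

The ideal process has at most $2NK\Lambda^8$ tests. By \eqref{eq:last}, each has at most $T\Lambda^{O(1)}$ pulls. Couple it with the algorithm, test by test, until the first inaccurate test.

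Let $\mathcal G$ be the event that no inaccurate test occurs and that the conclusions of Propositions \ref{prop:reports} and \ref{prop:bits} hold. For large $C_0$ we have $\Pp(\mathcal G^c)\le1/(NT)$. On $\mathcal G$, the tests of one step take at most
\[
5\Lambda u\,\frac{\eps_s}{\eps_\ell}\Big\lceil\frac{800\Lambda^{19}}{\eps_s^2}\Big\rceil\le A_\ell
\]
time slots. So no cut-off occurs, and the two processes agree.

Write the regret of one pull by an agent of type $m$ at level $v$ as
\[
(\mu_m^*-v)+(v-\mu_{m,I_t^{(i)}}).
\]
Epoch $\ell$ has at most $\Lambda^7$ rounds and lasts at most $4\Lambda^7A_\ell$ slots. During it, the first summand is at most $g_x(\ell-1)$, which is nonnegative. By Proposition \ref{prop:gap}, its expected total over $\mathcal I_m$ is at most
\[
4\Lambda^7A_\ell\,\eps_{\ell-1}\Big(N_m+\frac{3\Lambda N}M\Big)
\le\Lambda^{O(1)}\Big(N_m+\frac NM\Big)\frac u{\eps_\ell}.
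\]
The second summand is nonpositive when the incumbent is played. By Proposition \ref{prop:tests}(ii), it totals at most $100\Lambda^{10}/\eps_s$ over a test in stage $s$. By Proposition \ref{prop:bits}(i), it therefore totals at most $\Lambda^{O(1)}u/\eps_\ell$ per agent in epoch $\ell$.

The event $\mathcal G^c$ adds at most $1$ to the expected regret. Summing over $\ell\le L$ and using \eqref{eq:last} gives
\begin{equation}\label{eq:regret}
\sum_{i\in\mathcal I_m}\E[R_T^{(i)}]\le\Lambda^{O(1)}\Big(N_m+\frac NM\Big)\sqrt{Tu}.
\end{equation}

For the rate in the theorem, $2^{-\beta}\le4\cdot2^{-rb/M}+1/K$, so $u\le5(1+\Keff(b))$. Moreover, either $\beta=0$ or $(\beta+1)M/r\le b$. The cut-off therefore enforces the budget $b+\Lambda^{c_1}$. \qed

\section{Proof of Theorem \ref{thm:upperavg}}\label{app:avg}

The regret bound follows from \eqref{eq:regret}, because now $u=O(1+\Keff(2b))$. The claim about bits is immediate if $\beta=0$, so let $\beta\ge1$.

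In the ideal process, call an ordered pair of types $(m,m')$ \emph{charged} if, in some round, type $m'$ reports in the cell of a team of type $m$ that is not promoted. By Proposition \ref{prop:tests}(iii), this requires $m\ne m'$.

Suppose that $\kappa_m=\kappa_{m'}=1$. In a round that charges $(m,m')$, type $m$ does not report, and afterwards the two types never share a cell. So $(m,m')$ and $(m',m)$ cannot both be charged. The number of charged pairs is thus at most $M^2/2+M\,|\{m:\kappa_m>1\}|$.

On an even instance each type has at most $(1+\gamma)n/M$ teams. By Proposition \ref{prop:split},
\[
\frac1n\sum_x\E[D_x]\le(1+\gamma)\Big(\frac M2+\frac{2M}\Lambda\Big).
\]
Each reported arm lies in exactly one part. Hence team $x$ reads at most $\beta Y_x+r\Lambda^{O(1)}$ bits of filters. We now use Propositions \ref{prop:reports}(ii) and \ref{prop:bits}(iii), together with $\beta\gamma\le2$ and $\beta\le\Lambda/30$. The expected number of bits per agent on $\mathcal G$ is at most
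\[
\frac Mr\Big(\frac\beta2+1+\frac{16}{30}+\frac1{\Lambda^2}\Big)+\Lambda^{O(1)}
\le\frac{M(\beta+4)}{2r}+\Lambda^{O(1)}\le b+\Lambda^{O(1)}.
\]
On $\mathcal G^c$, the cut-off limits each agent to $N\Lambda+\Lambda^{c_1}$ bits. This adds $\Lambda^{O(1)}$ in expectation. \qed

\section{Proofs of Lower Bounds}\label{app:lower}

\subsection{Intermediate Results}

Each type $m$ has one \emph{good arm} $a_m$, and all its other arms have mean zero. Fix a set $G$ of $g$ agents of a common type and a number $U\in[2,K]$. The good arm of $G$ has mean
\[
\Delta=\frac\gamma2\min\Big\{1,\sqrt{\frac U{gT}}\Big\}.
\]
An arm becomes \emph{heavy} once $G$ has pulled it more than $gT/U$ times. At most $U$ arms ever become heavy. Let $B$ be the number of bits that $G$ has read when its good arm becomes heavy, with $B=\infty$ if this never happens.

The instance will be drawn from a prior, and $\Pp$ includes this draw. The \emph{null process} $\Pp_0$ is the same, except that the rewards of $G$ have mean zero on every arm.

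\begin{lemma}\label{lem:change}
The laws of $B$ under $\Pp$ and $\Pp_0$ are within $\gamma/4$ in total variation. If $B=\infty$, the regret of $G$ is at least $\frac\gamma4\,g\min\{T,\sqrt{TU/g}\}$.
\end{lemma}
\begin{proof}
Order the rewards that $G$ obtains from its good arm by time, and then by agent. The variable $B$ is determined by the first $z=\lfloor gT/U\rfloor$ of these rewards and by independent randomness whose law is the same in both processes. This remains true when a server is present. By Pinsker's inequality, the distance is at most $\Delta\sqrt z/2\le\gamma/4$.

If $B=\infty$, at least $gT-gT/U\ge gT/2$ pulls have regret $\Delta$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $a_1,\dots,a_M$ be independent and uniform on $[K]$, and let $y,j\ge0$. Under $\Pp_0$, the probability that $a_m$ becomes heavy for at least $j$ indices $m$, while $G$ has read at most $y$ bits, is at most $2^{y+M}(U/K)^j$.
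\end{lemma}
\begin{proof}
Condition on the public coins and on the private coins and reward sequences of the agents in $G$. Under $\Pp_0$ these are independent of the good arms. Order the reads of $G$ by time, and then by agent.

Until $G$ reads bit number $\lfloor y\rfloor+1$, its behavior is determined by the values of the first $\lfloor y\rfloor$ bits. So the set of arms that are heavy by then belongs to a fixed family of at most $2^y$ sets, each of size at most $U$. A fixed set of this size contains $a_m$ for at least $j$ indices with probability at most $2^M(U/K)^j$. Take a union bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

For each term of \eqref{eq:law} we give a prior and a partition of the agents into sets $G$ with $\Pp_0(B=\infty)\ge\gamma/2$. By Lemma \ref{lem:change}, $\Pp(B=\infty)\ge\gamma/4$, so the expected regret per agent of $G$ is at least
\begin{equation}\label{eq:lb}
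\frac{\gamma^2}{16}\min\{T,\sqrt{TU/g}\}.
\end{equation}

\emph{First term.} Divide the teams among the types as equally as possible, and draw the good arms independently and uniformly. Let $G$ be a whole type and $U=K/2$. Under $\Pp_0$ the good arm of $G$ is independent of all pulls, so $\Pp_0(B=\infty)\ge1/2$. Here $g\le2N/M$, so $U/g\ge MK/(4N)$.

\emph{Second term.} Set $a_m=m$, and give the teams independent uniform types. Let $G$ be a team and $U=M/2$. Under $\Pp_0$ the type of $G$ is independent of all pulls, so $\Pp_0(B=\infty)\ge1/2$. Here $U/g=M/(2r)$.

\emph{Third term.} Let $U=K2^{-rb/M}/8$. If $U<2$, then $U/r\le M/(2r)$ and the second case covers this term. Otherwise, draw the good arms and the types of the teams independently and uniformly. Let $G$ be a team, which reads at most $rb$ bits.

Apply Lemma \ref{lem:count} with $y=rb$ and $j=(1-\gamma)M$. Since $(K/U)^{\gamma M}\le K^{\gamma M}=2^M$, the resulting bound is at most
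\[
2^{rb+2M}(U/K)^M=2^{-M}\le1/2 .
\]
So with probability at least $1/2$, the good arms of at least $\gamma M$ types never become heavy. Under $\Pp_0$, the type of $G$ is uniform and independent of the pulls and the good arms. Hence $\Pp_0(B=\infty)\ge\gamma/2$.

In one of the three cases $U/g\ge\Keff(b)/24$. Summing \eqref{eq:lb} over the agents proves the theorem, since $16\sqrt{24}<80$. \qed

\subsection{Proof of Theorem \ref{thm:loweravg}}

The instances used for the first term above are even, and that argument does not involve the budget. If $n/M<3\gamma^{-2}\ln(4M/\gamma)$, then $\Keff(2b)\le3K/r=\widetilde O(MK/N)$, and we are done.

Otherwise, a Chernoff bound shows that independent uniform types fail to give an even instance with probability at most $Me^{-\gamma^2n/(3M)}\le\gamma/4$. For the other two terms it then suffices to show that $\Pp(B=\infty)\ge\gamma/2$ on average over the teams. Indeed, this gives $\Pp(B=\infty,\text{ even})\ge\gamma/4$ on average, so some even instance has regret per agent at least \eqref{eq:lb}. For the second term, we already have $\Pp(B=\infty)\ge1/2-\gamma/4\ge\gamma/2$.

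For the third term, use the same prior as before with
\[
U=\gamma K2^{-2rb/M}/256 .
\]
If $U<2$, the second term covers the third up to a factor $O(\log K)$. So assume $U\ge2$, and put
\[
\alpha=\log_2(K/U)=2rb/M+8+\log_2(1/\gamma),\qquad M'=M+\log_2(4/\gamma).
\]
Fix $y\ge0$. With $j=(y+M')/\alpha$, the bound in Lemma \ref{lem:count} equals $\gamma/4$. The type of the team is uniform and independent under $\Pp_0$, so $\Pp_0(B\le y)\le\gamma/4+j/M$. By Lemma \ref{lem:change},
\[
\Pp(B\le y)\le\frac\gamma2+\frac{y+M'}{M\alpha}.
\]

Now choose the team uniformly at random, and let $F$ be the total number of bits that it reads. Suppose, for a contradiction, that $\Pp(B=\infty)<\gamma/2$. Since $F\ge B$ whenever $B$ is finite,
\[
\Pp(F>y,\text{ even})\ge1-2\gamma-\frac{y+M'}{M\alpha}.
\]
Integrate over $0\le y\le M\alpha$, and use the average budget and $\alpha\gamma\le1$. This gives
\[
rb\ge\E[F\,\mathbf 1\{\text{even}\}]\ge\frac{M\alpha}2-2M-M'
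=rb+M-2+\Big(\frac M2-1\Big)\log_2\frac1\gamma>rb,
\]
which is a contradiction. \qed

\end{document}
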